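# Optimal exponential inequalities for suprema of processes with stochastic normalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(Y_t)_{t\in S}$ be a process on a countable set whose increments satisfy Bernstein's inequality with respect to two random pseudo-distances. We bound all the increments $Y_t-Y_{t_0}$ by a chaining functional built from these distances and one deterministic measure, plus an iterated logarithm term. For finite $S$, a fixed-point argument gives a converse for every law of the distances. On finite sets, this determines the worst-case quantiles of the supremum normalized quadratically by both distances, up to constants and a unit shift of the deviation parameter. Under the finite-dimensional assumptions of Aubert and Lehéricy, we improve their inequality to one with the asymptotically optimal logarithmic term and constant. For martingales with conditionally bounded or sub-exponential increments, we prove a further bound that fails for general processes.

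**Keywords** supremum of a random process · random distance · majorizing measure · fixed point · martingales

## 1 Introduction

The starting point of this note is a theorem of Aubert and Lehéricy [1, Theorem 5]. Let $(Y_t)_{t\in S}$ be a real-valued process on a countable set. Let $R_2,R_\infty$ be nonnegative random functions on $S\times S$ obeying the triangle inequality, and let $A$ be an event. Write $b_y(\sigma,\sigma')=\sigma\sqrt{2y}+\sigma' y$, and suppose that for all $s,u\in S$ and $\sigma,\sigma',y\ge0$,

$$\mathbb P\big(\{Y_s-Y_u>b_y(\sigma,\sigma'),\ R_2(s,u)\le\sigma,\ R_\infty(s,u)\le\sigma'\}\cap A\big)\le e^{-y}.\tag{1}$$

Suppose also that $S$ lies in a vector space of dimension $D\ge1$ carrying deterministic seminorms $N_2,N_\infty$ such that, on $A$, for all $s,u\in S$,

$$R_2(s,u)\le N_2(s-u)\le v,\qquad R_\infty(s,u)\le N_\infty(s-u)\le w.\tag{2}$$

Fix $t_0\in S$, $c,x\ge0$ and $\sigma>0$. Put $\Delta_c(t)=R_2(t,t_0)\vee cR_\infty(t,t_0)$ and $H_0=x+D\log(\frac{v\vee cw}{\sigma}\vee e)$. Then, with $\sigma/0=\infty$,

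$$\mathbb P\Big(\Big\{\sup_{t\in S}\frac{Y_t-Y_{t_0}}{\Delta_c(t)^2+\sigma^2}>\frac{80}{\sigma^2}\Big[(\sigma\wedge v)\sqrt{H_0}+\big(\tfrac\sigma c\wedge w\big)H_0\Big]\Big\}\cap A\Big)\le2\Big(1+\log_+\frac{v\vee cw}{\sigma}\Big)e^{-x}.\tag{3}$$

This extends an inequality of Baraud [2] and underlies the oracle inequalities of [3]. The normalization in (3) is random, but the complexity term only sees the deterministic envelope (2). It is therefore natural to ask for the best bound that (1) implies for a given law of $(R_2,R_\infty)$.

For deterministic distances, such questions are answered by majorizing measures [4, 5, 6]. Dirksen [7] treats two distances. Bounds that vary with $t$ go back to Maurer (see [8]), and Hu and Simchi-Levi [9] recently obtained them for several deterministic distances. Random normalizations are well understood for martingales that are linear in $t$; see [10] and the recent inequalities of Janz [11]. Audibert and Bousquet [12] chain with empirical distances for independent samples. We know of no converse that holds for a prescribed law of random distances.

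This note proves three results.

- Theorem 3 removes assumption (2). For finite $S$, it also gives a converse for every law of $(R_2,R_\infty)$. For finite $S$ and $c>0$, Corollary 4 deduces the optimal threshold in (3), law by law, up to a factor depending only on $c$ and a unit shift of $x$.
- Theorem 6 keeps exactly the assumptions of [1]. It implies (3), and it identifies the asymptotically optimal logarithmic term and constant under these assumptions.
- Theorem 7 concerns the martingales of Proposition 1. For them, the logarithm multiplying $w$ in (3) with $c=0$ can be removed. Theorem 6 shows that this is impossible under (1) and (2) alone.

Several ideas are borrowed. The upper bound of Theorem 3 adapts the averaging argument of Garsia, Rodemich and Rumsey [13], with one distance per level as in [14]. Extremal processes built from the masses of balls around a random centre belong to the deterministic theory [5]. Our choice of the measure is inspired by equilibrium lotteries in voting theory [15]; here the centre must be found together with the measure. The switching used for Theorem 7 is related to the truncation in bracketing arguments [16].

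## 2 Main result

Throughout, $S$ is countable and $t_0\in S$ is fixed. We say that a property holds *at level $x$* if it holds on $A$ outside an event of probability at most $e^{-x}$. Except in Theorem 6, where symmetry is not needed, $R_2$ and $R_\infty$ are finite random pseudo-distances. Then so is

$$\rho_y(s,u)=b_y\big(R_2(s,u),R_\infty(s,u)\big).$$

The map $y\mapsto b_y$ is nondecreasing and subadditive, and

$$\sqrt\lambda\, b_y\le b_{\lambda y}\le\lambda b_y\qquad(\lambda\ge1).\tag{4}$$

Unless stated otherwise, $K$ denotes a numerical constant that may change from line to line.

We first record a standard source of processes satisfying (1).

**Proposition 1.** *Let $\mathcal F_{i-1}\subset\mathcal G_i\subset\mathcal F_i$, $1\le i\le N$, be σ-fields. Let $f_i(t)$ be integrable and $\mathcal F_i$-measurable, and let $d_i$ be a $\mathcal G_i$-measurable pseudo-distance on $S$ with*

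$$\mathbb E\big[|f_i(s)-f_i(u)|^k\,\big|\,\mathcal G_i\big]\le\frac{k!}2\,d_i(s,u)^k\qquad(k\ge2).$$

*Let $\delta_i(s,u)$ be the smallest $\mathcal F_{i-1}$-measurable almost sure upper bound of $d_i(s,u)$, and assume that it is finite. Then (1) holds, for any $A$, with*

$$Y_t=\sum_{i=1}^N\big(f_i(t)-\mathbb E[f_i(t)|\mathcal F_{i-1}]\big),\qquad R_2^2=\sum_{i=1}^N\mathbb E[d_i^2|\mathcal F_{i-1}],\qquad R_\infty=\max_i\delta_i.$$

*Proof.* Let $\xi_i=f_i(s)-f_i(u)$, and let $\lambda\ge0$ satisfy $\lambda\sigma'<1$. On $\{\delta_i(s,u)\le\sigma'\}$,

$$\log\mathbb E[e^{\lambda\xi_i}|\mathcal F_{i-1}]-\lambda\mathbb E[\xi_i|\mathcal F_{i-1}]\le\sum_{k\ge2}\frac{\lambda^k}{k!}\mathbb E\big[|\xi_i|^k\big|\mathcal F_{i-1}\big]\le\frac{\lambda^2\,\mathbb E[d_i(s,u)^2|\mathcal F_{i-1}]}{2(1-\lambda\sigma')}.$$

Multiply the $i$th increment by the indicator of this predictable event. The associated exponential supermartingale gives

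$$\mathbb E\big[e^{\lambda(Y_s-Y_u)}\mathbf 1_{R_2(s,u)\le\sigma,\,R_\infty(s,u)\le\sigma'}\big]\le\exp\frac{\lambda^2\sigma^2}{2(1-\lambda\sigma')},$$

and Chernoff's bound yields (1). □

**Example 2.** For conditionally bounded increments, take $\mathcal G_i=\mathcal F_i$ and $d_i(s,u)=|f_i(s)-f_i(u)|$. For $f_i(t)=h_i(t)X_i$ with $h_i$ predictable and $\mathbb E[|X_i|^k|\mathcal F_{i-1}]\le k!\,m^k$, take $\mathcal G_i=\mathcal F_{i-1}$ and $d_i(s,u)=\sqrt2\,m|h_i(s)-h_i(u)|$. This covers [1, Example 7] when its moment condition holds for absolute moments.

We now define the functional. Let $B_n(t,r)=\{s\in S:\rho_{2^n}(t,s)\le r\}$. For a deterministic probability measure $\mu$ on $S$, set

$$r_n(t)=\rho_{2^n}(t,t_0)\wedge\min\big\{r\ge0:\mu(B_n(t,r))\ge e^{-2^n}\big\},\qquad\Gamma_\mu(t)=\sum_{n\ge0}r_n(t).$$

Not knowing the scale of $\rho_1(t,t_0)$ in advance costs an iterated logarithm. For a reference scale $a>0$, put $\ell(z)=\log(1+|\log z|)$ and

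$$\Lambda_a(t)=\inf\big\{r+\rho_{\ell(r/a)}(t,t_0):\ r>0,\ r\ge\rho_1(t,t_0)\big\}.$$

Choosing $r=a\vee\rho_1(t,t_0)$ and using (4) gives

$$\Lambda_a(t)\le a\ \text{ if }\rho_1(t,t_0)\le a,\qquad\Lambda_a(t)\le\frac{2\rho_1(t,t_0)^2}{a}\ \text{ if }\rho_1(t,t_0)\ge a.\tag{5}$$

**Theorem 3.** *Let $R_2,R_\infty$ be random pseudo-distances on $S$.*

*(i) Let $Y$ satisfy (1). For every deterministic probability measure $\mu$ on $S$, $a>0$ and $x\ge0$, at level $x$,*

$$\forall t\in S,\qquad|Y_t-Y_{t_0}|\le40\big(\Gamma_\mu(t)+\rho_x(t,t_0)\big)+300\,\Lambda_a(t).\tag{6}$$

*(ii) Let $S$ be finite and let $F:S\to(0,\infty]$ be any random function. There is a deterministic probability measure $\mu$ on $S$ with the following property. For every $x\ge0$ and every event $E$ with $\mathbb P(E)\le2e^{-x}$, an extension of the probability space carries a symmetric process $Y$ that satisfies (1) with $A=\Omega$ and*

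$$\max_{t\in S}\frac{|Y_t-Y_{t_0}|}{F(t)}\ge\frac1{420}\max_{t\in S}\frac{\Gamma_\mu(t)+\mathbf 1_E\,\rho_x(t,t_0)}{F(t)}\qquad\text{almost surely.}\tag{7}$$

For a general normalization $F$, the two parts differ by the term $\Lambda_a$. This gap closes for the normalization in (3) with $c>0$, and for suprema over random sets. For $Z\ge0$ and $x>0$, let $q_x(Z)=\inf\{z\ge0:\mathbb P(Z>z)\le e^{-x}\}$. Define

$$Q(x)=\sup_Y\,q_x\Big(\max_t\frac{|Y_t-Y_{t_0}|}{F(t)}\Big),\qquad G(x)=\inf_\mu\,q_x\Big(\max_t\frac{\Gamma_\mu(t)+\rho_x(t,t_0)}{F(t)}\Big).$$

Here $Y$ ranges over all processes, on extensions of the probability space, that satisfy (1) with $A=\Omega$. Thus $Q(x)$ is the best threshold that can be deduced from (1) for the given law of $(R_2,R_\infty,F)$.

**Corollary 4.** *Let $S$ be finite and $F(t)=\Delta_c(t)^2+\sigma^2$ with $c,\sigma>0$. There is a constant $K$ depending only on $c$ such that, for every law of $(R_2,R_\infty)$ and every $x>0$,*

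$$K^{-1}G(x)\le Q(x)\le K\,G(x+1).$$

*The same holds, with a numerical constant, if $F=1$ on a random subset of $S$ and $F=\infty$ elsewhere.*

*Proof.* Write $Z_{\mu,x}$ for the maximum in the definition of $G(x)$. We may assume that the probability space has no atoms. Take $\mu$ from Theorem 3(ii), and let $0\le z<q_x(Z_{\mu,x})$. There is an event $E\subset\{Z_{\mu,x}>z\}$ with $e^{-x}<\mathbb P(E)\le2e^{-x}$. By (7), $Q(x)\ge z/420$. This proves the lower bound.

For the upper bound, we may replace $\Delta_c(t)$ by $\rho_1(t,t_0)$ in $F$, at the cost of a factor depending on $c$. Fix any $\mu$ and $z>q_{x+1}(Z_{\mu,x+1})$. Outside an event of probability at most $e^{-x-1}$, we have $\Gamma_\mu(t)+\rho_{x+1}(t,t_0)\le zF(t)$ for all $t$. In particular $\rho_1(t,t_0)\le z(\rho_1(t,t_0)^2+\sigma^2)$, so

$$\rho_1(t,t_0)\le2z\sigma^2\qquad\text{or}\qquad\rho_1(t,t_0)\ge1/(2z).$$

By (5), $\Lambda_a(t)\le4zF(t)$ for one of the two values $a=2z\sigma^2$ and $a=1/(2z)$. Apply (6) at level $x+2$ with both values, and use $\rho_{x+2}\le2\rho_{x+1}$. This gives $|Y_t-Y_{t_0}|\le1280\,zF(t)$ for all $t$, outside an event of probability at most $e^{-x-1}+2e^{-x-2}\le e^{-x}$. For a random subset, argue in the same way with the single value $a=z$. □

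**Example 5.** The answer depends on the law of the distances, and not only on the geometry of each realization. Let $S=\{t_0,1,\dots,N\}$, $R_\infty=0$ and $R_2(s,u)=|\mathbf 1_C(s)-\mathbf 1_C(u)|$, where $C$ is a random pair in $\{1,\dots,N\}$. All realizations are isometric.

If $C$ is uniform, then $Y_s=\sqrt{2\log(N/2)}\,\mathbf 1_C(s)$ satisfies (1). If instead $C=\{1,\tau\}$ with $\tau$ uniform on $\{2,\dots,N\}$, then (1) with $A=\Omega$ forces $\max_t|Y_t-Y_{t_0}|=|Y_1-Y_{t_0}|$, whose tail is bounded independently of $N$.

In the second case, $\Gamma_\mu=0$ when $\mu$ is the point mass at $1$. The classical choice of $\mu$ is the law of a maximizer, but the law of the maximizer $\tau$ gives $\Gamma_\mu(\tau)$ of order $\sqrt{\log N}$. This is why we construct $\mu$ by a fixed point.

We return to the assumptions of [1], with $(v,w)\ne(0,0)$. For $x\ge0$ and a nonzero pair $(\sigma,\sigma')\in[0,v]\times[0,w]$, let

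$$\mathcal B(\sigma,\sigma')=\{t:R_2(t,t_0)\le\sigma,\ R_\infty(t,t_0)\le\sigma'\},\qquad L=\log\frac{b_{x+D}(v,w)}{b_{x+D}(\sigma,\sigma')},$$

$$H_+=x+DL+D\big(8\log(10+x/D+L)+20\big),\qquad H_-=x+D\big(L-\tfrac12\log(1+L)-2\big)_+.$$

**Theorem 6.** *(i) Assume that $R_2,R_\infty$ obey the triangle inequality and that (1) and (2) hold. Then at level $x$, simultaneously for all nonzero $(\sigma,\sigma')\in[0,v]\times[0,w]$,*

$$\sup_{t\in\mathcal B(\sigma,\sigma')}(Y_t-Y_{t_0})\le\sigma\sqrt{2H_+}+\sigma'H_+.\tag{8}$$

*(ii) Let $D\ge1$, $v,w>0$, $x\ge0$, and let $(\sigma,\sigma')\in[0,v/2]\times[0,w/2]$ be nonzero. There are a finite set $S\subset\mathbb R^D$, random pseudo-distances and a process satisfying (1) and (2) with $A=\Omega$ such that, with probability at least $e^{-x}$,*

$$\sup_{t\in\mathcal B(\sigma,\sigma')}(Y_t-Y_{t_0})\ge\sigma\sqrt{2H_-}+\sigma'H_-.$$

**Comments.**

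- The ratio $H_+/H_-$ tends to $1$, uniformly in the other parameters, as $x/D+L\to\infty$. So $L$ is the right logarithm, and the constants in (8) are asymptotically optimal. The bound of [1, Proposition 8] has a factor $20$ and the larger logarithm $\log(\frac v\sigma\vee\frac w{\sigma'}\vee e)$.
- Inequality (8) implies (3) with $41$ in place of $80$ and right-hand side $e^{-x}$, on one event for all $\sigma$ and $c$. Indeed, put $\tilde\sigma=\sigma\vee\Delta_c(t)$ and use the radii $(\tilde\sigma\wedge v,\frac{\tilde\sigma}c\wedge w)$. Since $h+8\log(10+h)+20\le41(h\vee1)$ for $h\ge0$, we have $H_+\le41H_0$. The radii are at most $\tilde\sigma/\sigma$ times those in (3), and $\tilde\sigma/\sigma\le(\Delta_c(t)^2+\sigma^2)/\sigma^2$.

The functional $\Gamma_\mu$ uses points that are close to $t$ in both distances at once. For deterministic distances, the two contributions can be separated [7, 9]. The next theorem does this for martingales. Let

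$$I_2(t)=\int_0^{R_2(t,t_0)}\sqrt{\log\frac1{\mu\{s:R_2(t,s)\le r\}}}\,dr,\qquad I_\infty(t)=\int_0^{R_\infty(t,t_0)}\log\frac1{\mu\{s:R_\infty(t,s)\le r\}}\,dr.$$

**Theorem 7.** *In the setting of Proposition 1, assume that $R_\infty\le w$ on $A$, for a constant $w>0$. For every deterministic probability measure $\mu$ on $S$, $a>0$ and $x\ge0$, at level $x$,*

$$\forall t\in S,\qquad|Y_t-Y_{t_0}|\le K\big[I_2(t)+I_\infty(t)+w+\rho_x(t,t_0)+\Lambda_a(t)\big].\tag{9}$$

*If (2) also holds, then at level $x$, simultaneously for all $\sigma\in(0,v]$,*

$$\sup_{t:\,R_2(t,t_0)\le\sigma}|Y_t-Y_{t_0}|\le K\Big[\sigma\sqrt{x+D\log(ev/\sigma)}+w(x+D)\Big].\tag{10}$$

For instance, take $x=1$, $\sigma=w\sqrt D$ and $v/\sigma\to\infty$. The right side of (10) has order $wD\sqrt{\log(v/\sigma)}$, whereas (3) with $c=0$ gives $wD\log(v/\sigma)$. Theorem 6(ii) with $\sigma'=w/2$ and $x=1/2$ shows that the larger order occurs under (1) and (2). Hence (9) and (10) fail for general processes.

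## 3 Proof

We prove Theorem 3(i) at a fixed scale and then peel. The converse comes next, followed by Theorems 6 and 7.

**Proposition 8.** *Under the assumptions of Theorem 3(i), let $r>0$. At level $x$, every $t$ with $\rho_1(t,t_0)\le r$ satisfies*

$$|Y_t-Y_{t_0}|\le40\big(\Gamma_\mu(t)+\rho_x(t,t_0)\big)+60r.$$

*Proof of Proposition 8.* Let $\mu_0$ be a probability measure charging every point of $S$. Let $\nu$ be the average of $\mu$, $\mu_0$ and the point mass at $t_0$. Let $p\ge0$ be the least integer with $2^p\ge x$, and put $\Theta_n=\{jr2^{-n}:1\le j\le4^{n+1}\}$.

Call a pair $(s,u)$ *$n$-bad* if some $\theta\in\Theta_n$ satisfies $\rho_{2^n}(s,u)\le\theta$ and $|Y_s-Y_u|>20\theta$. Apply (1) to $(s,u)$ and $(u,s)$ with $\sigma=2^{-(n+1)/2}\theta$, $\sigma'=2^{-n}\theta$ and $y=16\cdot2^n$, for which $b_y(\sigma,\sigma')=20\theta$. This gives

$$\mathbb P(\{(s,u)\text{ is $n$-bad}\}\cap A)\le2\cdot4^{n+1}e^{-16\cdot2^n}\le e^{-13\cdot2^n}.$$

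Since $\sum_{n\ge p}e^{-5\cdot2^n}\le e^{-x}$, Fubini's theorem and Markov's inequality show that at level $x$,

$$\forall n\ge p,\qquad(\nu\otimes\nu)\{n\text{-bad pairs}\}\le e^{-8\cdot2^n}.\tag{11}$$

Fix an outcome satisfying (11) and a point $t$ with $\rho_1(t,t_0)\le r$. Choose $q>p$ with $\mu_0(t)\ge e^{-2^q}$. Set $C_p=\{t_0\}$, $C_q=\{t\}$, and $C_n=B_n(t,r_n(t))$ for $p<n<q$. Each of these balls contains $t_0$ or has $\mu$-mass at least $e^{-2^n}$. Thus $\nu(C_n)\ge e^{-2^n}/3$ for $p\le n\le q$.

Draw independent points $s_n$ with laws $\nu(\cdot\,|\,C_n)$. By (11), the probability that some $(s_n,s_{n+1})$ is $n$-bad is at most $9\sum_{n\ge0}e^{-5\cdot2^n}<1$. We may therefore fix a chain $s_n\in C_n$ with no bad link.

Let $\alpha_n=\rho_{2^n}(t,s_n)$, so that $\alpha_n\le\rho_{2^n}(t,t_0)\le2^nr$. Then

$$\rho_{2^n}(s_n,s_{n+1})\le\alpha_n+\alpha_{n+1}\le3\cdot2^nr.$$

Rounding up to an element of $\Theta_n$ gives $|Y_{s_{n+1}}-Y_{s_n}|\le20(\alpha_n+\alpha_{n+1}+r2^{-n})$. Sum over $p\le n<q$. Since $\alpha_q=0$, $\alpha_n\le r_n(t)$ for $p<n<q$, and $\alpha_p\le r+2\rho_x(t,t_0)$, the result follows. □

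*Proof of Theorem 3(i).* For each $j\in\mathbb Z$, apply Proposition 8 with radius $ae^j$ at level $x_j=x+2\log(|j|+3)$. As $\sum_j(|j|+3)^{-2}<1$, all the conclusions hold together at level $x$.

Given $t$ and a positive $r\ge\rho_1(t,t_0)$, choose $j=\lceil\log(r/a)\rceil$. Then $r\le ae^j\le er$ and $x_j\le x+3+2\ell(r/a)$. By subadditivity,

$$|Y_t-Y_{t_0}|\le40\big(\Gamma_\mu(t)+\rho_x(t,t_0)\big)+(120+60e)r+80\rho_{\ell(r/a)}(t,t_0).$$

Taking the infimum over $r$ gives (6). □

The converse rests on the following form of the theorem of Knaster, Kuratowski and Mazurkiewicz [17].

**Lemma 9.** *Let $\mathcal P$ be the simplex of probability measures on a finite set $S$, and let $(\mathcal K_s)_{s\in S}$ be closed subsets of $\mathcal P$. If every $\nu\in\mathcal P$ belongs to $\mathcal K_s$ for some $s$ with $\nu(s)>0$, then $\bigcap_s\mathcal K_s\ne\emptyset$.*

*Proof of Theorem 3(ii).* For each candidate measure we build a peak at a point where $\Gamma/F$ is large. We then select the measure so that no fixed point of $S$ is often near the top of this peak.

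**The peaks.** For $\nu\in\mathcal P$, let $\bar\nu$ be the average of $\nu$ and the uniform law on $S$. Put

$$\phi_n^\nu(t,r)=1\wedge\big(2-e^{2^n}\bar\nu(B_n(t,r))\big)_+.$$

This function is nonincreasing in $r$ and continuous in $\nu$. It vanishes identically once $e^{2^n}\ge4|S|$, and it equals $1$ when $\bar\nu(B_n(t,r))\le e^{-2^n}$. Define

$$g^\nu(t,s)=\sum_{n\ge0}\int_0^{\rho_{2^n}(t,t_0)}\mathbf 1_{r\ge\rho_{2^n}(t,s)}\,\phi_n^\nu(t,r)\,dr,\qquad\chi_n^\nu(t,s)=\phi_n^\nu\big(t,\rho_{2^n}(t,s)\big).$$

Then $g^\nu\ge0$, $g^\nu(t,t_0)=0$ and $g^\nu(t,t)\ge\Gamma_{\bar\nu}(t)$. Monotonicity of $\phi_n^\nu$ and the triangle inequality give

$$g^\nu(t,s)-g^\nu(t,u)\le\sum_n\chi_n^\nu(t,s)\,\rho_{2^n}(s,u).\tag{12}$$

If there are points $s$ with $\chi_n^\nu(t,s)>0$, take one farthest from $t$ for $\rho_{2^n}$. The ball centred at $t$ through this point contains all of them and has $\bar\nu$-mass less than $2e^{-2^n}$. Since $\nu\le2\bar\nu$, for every outcome and every $t$,

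$$\sum_s\nu(s)\chi_n^\nu(t,s)\le4e^{-2^n}.\tag{13}$$

**The measure.** Let $V^\nu(t)=g^\nu(t,t)/F(t)$ and $M^\nu=\max_tV^\nu(t)$. Set

$$\kappa^\nu(t)=\frac{(V^\nu(t)-M^\nu/2)_+}{\sum_u(V^\nu(u)-M^\nu/2)_+}\quad\text{if }M^\nu>0,$$

and $\kappa^\nu(t)=0$ otherwise. For each outcome, $\nu\mapsto\kappa^\nu(t)$ is nonnegative, continuous on the open set $\{\nu:M^\nu>0\}$, and zero elsewhere. It is therefore lower semicontinuous. By Fatou's lemma, so is

$$J_s(\nu)=\sum_{n\ge0}2^{-n-3}e^{2^n}\,\mathbb E\sum_t\kappa^\nu(t)\chi_n^\nu(t,s).$$

By (13), $\sum_s\nu(s)J_s(\nu)\le\sum_n2^{-n-1}=1$. Hence the closed sets $\mathcal K_s=\{\nu:J_s(\nu)\le1\}$ satisfy the hypothesis of Lemma 9. Fix $\nu$ in their intersection, set $\mu=\bar\nu$, and drop the superscript $\nu$.

**The process.** Extend the probability space by a point $\tau$ whose conditional law is $\kappa$ on $\{M>0\}$, with $\tau=t_0$ on $\{M=0\}$, and by an independent uniform sign $\varepsilon$. Define

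$$X_s=\mathbf 1_{M>0}\,g(\tau,s)+\mathbf 1_E\,\rho_x(s,t_0),\qquad Y_s=\varepsilon X_s/140.$$

We have $X_{t_0}=0$ and $V(\tau)\ge M/2$. With $M'=\mathbf 1_E\max_t\rho_x(t,t_0)/F(t)$, it follows that

$$\max_t\frac{X_t}{F(t)}\ge\frac M2\vee M'\ge\frac{M+M'}3.$$

Since $M\ge\max_t\Gamma_\mu(t)/F(t)$, this proves (7).

**The increments.** Put $\chi_n(s)=\mathbf 1_{M>0}\,\chi_n(\tau,s)$. The inequality $J_s\le1$ gives $\mathbb E\chi_n(s)\le2^{n+3}e^{-2^n}$ for every $s$ and $n$.

Fix $s,u\in S$ and $y\ge\log2$. By (4), $\sum_{2^n\le2y}\rho_{2^n}\le\rho_{2y}/(1-2^{-1/2})\le7\rho_y$. Therefore (12) and (4) give

$$\mathbf 1_{M>0}\big(g(\tau,s)-g(\tau,u)\big)\le(7+W)\rho_y(s,u),\qquad W=\sum_{2^n>2y}\frac{2^n}y\chi_n(s).$$

Moreover,

$$\mathbb EW\le\frac{8e^{-y}}{\log2}\sum_{n\ge0}4^ne^{-2^{n-1}}\le64e^{-y},$$

so $\mathbb P(W>128)\le e^{-y}/2$.

The increment of the second term of $X$ is at most $\mathbf 1_E\,\rho_x(s,u)$. If $x\le3y$, this is at most $3\rho_y(s,u)$. If $x>3y$, it vanishes outside an event of probability at most $2e^{-3y}\le e^{-y}/2$. In both cases,

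$$\mathbb P\big(X_s-X_u>140\rho_y(s,u)\big)\le e^{-y}.$$

The same holds with $s$ and $u$ exchanged. Averaging over $\varepsilon$ gives $\mathbb P(Y_s-Y_u>\rho_y(s,u))\le e^{-y}$. For $y<\log2$, the independent sign bounds this probability by $1/2\le e^{-y}$. Finally, the event in (1) is contained in $\{Y_s-Y_u>\rho_y(s,u)\}$, so $Y$ satisfies (1). □

*Proof of Theorem 6(i).* Let $\|\cdot\|=(N_2/v)\vee(N_\infty/w)$, omitting a term if its denominator is zero, and write $\beta(y)=b_y(v,w)$. For $k\ge1$, let $T_k$ be a maximal subset of $S$ with mutual distances greater than $e^{-k}$. Comparing volumes in the quotient by the kernel of $\|\cdot\|$ gives

$$|T_k|\le(1+2e^k)^D\le e^{(k+1)D}.$$

Choose deterministic points $\pi_k(t)\in T_k$ with $\|t-\pi_k(t)\|\le e^{-k}$. Set

$$m_k=x/D+k+2,\qquad\zeta_k=m_k+6\log m_k,\qquad U_k=\{e^{-i/m_k}:i\in\mathbb Z,\ 0\le i\le km_k\}.$$

Then $|U_k|\le m_k^2$. At level $x$, the following two statements hold for all $k\ge1$.

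(a) For $(s,u)\in T_{k+1}\times T_k$, we have $Y_s-Y_u\le\|s-u\|\,\beta(3Dm_k)$.

(b) For $\alpha,\alpha'\in U_k$ and $s\in T_k\cap\mathcal B(\alpha v,\alpha'w)$, we have $Y_s-Y_{t_0}\le b_{D\zeta_k}(\alpha v,\alpha'w)$.

Indeed, by (1) and (2), the probabilities of failure on $A$ for a given $k$ are at most $e^{-x-k-3}$ and $e^{-x}(k+2)^{-2}$. These sum to less than $e^{-x}$.

We also have $\mathbb P(\{Y_t-Y_{\pi_k(t)}>e^{-k}\beta(k)\}\cap A)\le e^{-k}$. By the Borel–Cantelli lemma, almost surely on $A$, $\limsup_k(Y_t-Y_{\pi_k(t)})\le0$ for all $t$. Using (a), (4) and $m_k\ge3$, we obtain

$$Y_t-Y_{\pi_k(t)}\le(1+e^{-1})\sum_{i\ge0}e^{-k-i}(3+i)\beta(Dm_k)\le8e^{-k}\beta(D\zeta_k).$$

If $t\in\mathcal B(\sigma,\sigma')$, the triangle inequality gives $R_2(\pi_k(t),t_0)\le(\sigma+e^{-k}v)\wedge v$, and likewise for $R_\infty$. Rounding these radii up to $vU_k$ and $wU_k$ costs at most a factor $e^{1/m_k}$. So (b) yields

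$$Y_t-Y_{t_0}\le e^{1/m_k}\big[b_{D\zeta_k}(\sigma,\sigma')+9e^{-k}\beta(D\zeta_k)\big].$$

As $1\le D\zeta_k/(x+D)\le\zeta_k$, both sides of (4) together give $\beta(D\zeta_k)\le e^L\sqrt{\zeta_k}\,b_{D\zeta_k}(\sigma,\sigma')$. Hence, for every $k\ge1$,

$$Y_t-Y_{t_0}\le\lambda_k\,b_{D\zeta_k}(\sigma,\sigma')\le b_{D\lambda_k^2\zeta_k}(\sigma,\sigma'),\qquad\lambda_k=e^{1/m_k}\big(1+9e^{L-k}\sqrt{\zeta_k}\big).\tag{14}$$

It remains to choose $k$ with $D\lambda_k^2\zeta_k\le H_+$. Let $h=x/D+L$, $\gamma=h+10$ and $k=\lceil L+2\log\gamma+2\rceil$. Then $9\le m_k\le h+2\log\gamma+5\le1.1\gamma$, so that

$$\zeta_k\le h+8\log\gamma+6\le2.5\gamma.$$

Put $\eta=9e^{L-k}\sqrt{\zeta_k}$. Since $e^{L-k}\le e^{-2}\gamma^{-2}$ and $\gamma\ge10$, we have $\eta\le0.1$ and $\eta\zeta_k\le1.6$. For $m\ge9$ we have $e^{2/m}\le1.25$, $e^{2/m}-1\le2.3/m$ and $1+6(\log m)/m\le2.5$. Therefore

$$\lambda_k^2\zeta_k=\zeta_k+(e^{2/m_k}-1)\zeta_k+e^{2/m_k}(2+\eta)\eta\zeta_k\le\zeta_k+5.75+4.2\le h+8\log\gamma+20.$$

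Together with (14), this proves (8). □

*Proof of Theorem 6(ii).* Let $m=\lfloor e^L/(2\sqrt{1+L})\rfloor$ if this integer is at least $3$, and $m=1$ otherwise. Then $m\ge e^L/(6\sqrt{1+L})$, so $H:=x+D\log m\ge H_-$. Moreover,

$$b_H(\sigma,\sigma')\le\frac{b_H(v,w)}{2m}.\tag{15}$$

For $m=1$ this follows from $\sigma\le v/2$ and $\sigma'\le w/2$. For $m\ge3$ we have $1\le H/(x+D)\le1+L$, and (4) gives $b_H(\sigma,\sigma')\le e^{-L}\sqrt{1+L}\,b_H(v,w)$.

Take $S'=\{\frac12+\frac i{2m}:1\le i\le m\}^D$, $t_0=0$ and $S=S'\cup\{0\}$, with $N_2=v\|\cdot\|_\infty$ and $N_\infty=w\|\cdot\|_\infty$. Let $\tau$ be uniform on $S'$, and let $E$ be an independent event of probability $e^{-x}$.

Set $R_2(s,u)=|f(s)-f(u)|$, where $f(\tau)=0$, $f(0)=\sigma$, and $f=v/(2m)$ elsewhere. Define $R_\infty$ in the same way from $\sigma'$ and $w$. Points of $S'$ are at distance at least $1/(2m)$ from each other and at least $1/2$ from $0$, so (2) holds. Also $\tau\in\mathcal B(\sigma,\sigma')$. The process

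$$Y_s=b_H(\sigma,\sigma')\,\mathbf 1_E\,\mathbf 1_{s=\tau}$$

thus has the required supremum on $E$.

By (15), $\rho_H(\tau,u)\ge b_H(\sigma,\sigma')$ for all $u\ne\tau$. Hence $Y_s-Y_u>\rho_y(s,u)$ is possible only if $y<H$, $s=\tau$ and $E$ occurs. In that case its probability is at most $e^{-x}m^{-D}=e^{-H}\le e^{-y}$. This proves (1). □

*Proof of Theorem 7.* We enlarge the family of martingales, so that an approximation in $R_2$ and an approximation in $R_\infty$ can be merged into one point.

**The enlarged family.** Let $\bar S$ be the disjoint union of $S$ and $S\times S\times\{0,1,\dots\}$. Put $p_i(s)=s$ for $s\in S$, and

$$p_i(s,u,j)=\begin{cases}s&\text{if }d_i(s,u)\le2^{1-j}w,\\u&\text{otherwise.}\end{cases}$$

Extend $f_i$ and $d_i$ to $\bar S$ by composition with $p_i$. Each $p_i(\bar s)$ is $\mathcal G_i$-measurable and takes at most two values, so the assumptions of Proposition 1 still hold. We obtain extensions of $Y$, $R_2$ and $R_\infty$ that satisfy (1) on $\bar S$.

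Let $t\in S$ and $\bar s=(s,u,j)$. If $d_i(t,u)\le2^{-j}w$, then

$$d_i(t,\bar s)\le d_i(t,s)\wedge(3\cdot2^{-j}w).$$

Indeed, in the first case of the definition of $p_i$ we have $d_i(t,s)\le3\cdot2^{-j}w$, and in the second $d_i(t,u)\le2^{-j}w<d_i(t,s)$. This inequality holds on the $\mathcal F_{i-1}$-measurable event $\{\delta_i(t,u)\le2^{-j}w\}$, so on that event it passes to conditional second moments and to $\delta_i$. Almost surely, for all $t,s,u,j$,

$$R_\infty(t,u)\le2^{-j}w\ \Longrightarrow\ R_2(t,\bar s)\le R_2(t,s)\ \text{ and }\ R_\infty(t,\bar s)\le3\cdot2^{-j}w.\tag{16}$$

**Proof of (9).** Let $\nu$ be the average of $\mu$ and the point mass at $t_0$. Define a probability measure on $\bar S$ by $\bar\mu(s,u,j)=2^{-j-1}\nu(s)\nu(u)$. Work on $A$ and fix $t\in S$. Let

$$\alpha_n=R_2(t,t_0)\wedge\min\big\{r\ge0:\mu\{s:R_2(t,s)\le r\}\ge e^{-2^n}\big\},$$

and define $\alpha'_n\le w$ likewise from $R_\infty$. Writing these radii as integrals of indicators and summing geometric series gives

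$$\sum_n2^{n/2}\alpha_n\le4I_2(t),\qquad\sum_n2^n\alpha_n'\le2I_\infty(t).$$

Let $j$ be the largest integer in $[0,2^n]$ with $2^{-j}w\ge\alpha'_n$. Then $2^{-j}w\le2\alpha_n'+2^{-2^n}w$. The triples $(s,u,j)$ with $R_2(t,s)\le\alpha_n$ and $R_\infty(t,u)\le\alpha_n'$ have total $\bar\mu$-mass at least $2^{-2^n-3}e^{-2^{n+1}}\ge e^{-2^{n+3}}$. By (16), the radii defining $\Gamma_{\bar\mu}(t)$ satisfy

$$r_{n+3}(t)\le4\cdot2^{n/2}\alpha_n+24\cdot2^n\big(2\alpha_n'+2^{-2^n}w\big).$$

The first three radii sum to at most $7\rho_1(t,t_0)\le7\Lambda_a(t)$. Thus $\Gamma_{\bar\mu}(t)\le K(I_2(t)+I_\infty(t)+w+\Lambda_a(t))$, and Theorem 3(i) on $\bar S$ gives (9).

**Proof of (10).** Let $\mu$ be the mixture, with weights $2^{-k}$, of the uniform laws on the nets $T_k$ from the proof of Theorem 6(i). A $\|\cdot\|$-ball of radius $\epsilon\in(0,1]$ centred in $S$ meets $T_k$ for $k=1+\lfloor\log(1/\epsilon)\rfloor$. Its mass is therefore at least $e^{-3kD}\ge(\epsilon/e)^{3D}$. On $A$, if $R_2(t,t_0)\le\sigma\le v$, it follows that

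$$I_2(t)\le\sigma\sqrt{3D\log(e^2v/\sigma)},\qquad I_\infty(t)\le6wD.$$

Apply (9) at level $x+1$ twice, with $a=w$ and with $a=\sqrt2\,v+w$. In the definition of $\Lambda_a(t)$, take $r=\sqrt2\,\sigma+w$. The smaller of the two values of $\ell(r/a)$ is at most $r/w$, and also at most $\log(v/\sigma)$. For the corresponding $a$,

$$\Lambda_a(t)\le2r+\sigma\sqrt{2\log(v/\sigma)}.$$

Substituting these bounds and $\rho_{x+1}(t,t_0)\le b_{x+1}(\sigma,w)$ in (9) proves (10). □

## References

[1] J. Aubert, L. Lehéricy, Exponential inequalities for suprema of processes with stochastic normalization, preprint (2024).

[2] Y. Baraud, A Bernstein-type inequality for suprema of random processes with applications to model selection in non-Gaussian regression, Bernoulli 16 (4) (2010) 1064–1085.

[3] J. Aubert, L. Lehéricy, P. Reynaud-Bouret, General oracle inequalities for a penalized log-likelihood criterion based on non-stationary data, arXiv:2405.10582 (2024).

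[4] X. Fernique, Régularité des trajectoires des fonctions aléatoires gaussiennes, Lecture Notes in Mathematics 480, Springer, 1975, 1–96.

[5] M. Talagrand, Sample boundedness of stochastic processes under increment conditions, The Annals of Probability 18 (1) (1990) 1–49.

[6] W. Bednorz, A theorem on majorizing measures, The Annals of Probability 34 (5) (2006) 1771–1781.

[7] S. Dirksen, Tail bounds via generic chaining, Electronic Journal of Probability 20 (2015).

[8] Y. Xu, Pointwise complexity for Gaussian fields: upper envelopes, algorithmic lower bounds, and separation, arXiv:2606.07931 (2026).

[9] H. Hu, D. Simchi-Levi, Simultaneous pointwise majorization for mixed tail processes with applications in Gaussian chaos and ergodic diffusions, arXiv:2609.01576 (2026).

[10] V. H. de la Peña, M. J. Klass, T. L. Lai, Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws, The Annals of Probability 32 (3) (2004) 1902–1933.

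[11] D. Janz, Self-normalised Bennett inequalities for Hilbert-valued martingales, arXiv:2608.15874 (2026).

[12] J.-Y. Audibert, O. Bousquet, Combining PAC-Bayesian and generic chaining bounds, Journal of Machine Learning Research 8 (2007) 863–889.

[13] A. M. Garsia, E. Rodemich, H. Rumsey, A real variable lemma and the continuity of paths of some Gaussian processes, Indiana University Mathematics Journal 20 (1970/71) 565–578.

[14] R. Latała, T. Tkocz, A note on suprema of canonical processes based on random variables with regular moments, Electronic Journal of Probability 20 (2015).

[15] T. Nguyen, H. Song, Y.-S. Lin, A few good choices, arXiv:2506.22133 (2025).

[16] S. van de Geer, Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, The Annals of Statistics 23 (5) (1995) 1779–1801.

[17] B. Knaster, C. Kuratowski, S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe, Fundamenta Mathematicae 14 (1929) 132–137.
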